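\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hq}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}

\title{Order-Specified Quaternion CP Completion:\\
Optimal Worst-Case Inapproximability at Rank One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order-specified quaternion CP model (OS-QCP) and its order-ensemble
extension (OE-QCP) complete a third-order tensor by fitting three quaternion
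factor matrices to the observed entries. We determine how good a fit can be
guaranteed in polynomial time when the observation pattern is arbitrary. Fix
any integer $R$ and any $\varepsilon>0$, and suppose that the observations are
signs $\pm1$ taken, without noise, from a quaternion tensor of rank one. We
prove that it is NP-hard to find a model with $R$ components whose squared
error on the observed entries is below $1-\varepsilon$ times that of the zero
tensor. The model may use any multiplication order or order weights, and no
bound is placed on its factors. For suitable penalty parameters, the
regularized OE-QCP objective is NP-hard to approximate within any constant
factor, even with unlimited components. The fitting result also holds for
real tensors that have an exact completion of CP rank eight. The proof combines
a mixing estimate over the binary icosahedral group with simplicial partitions
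of the factor rows. Finally, deciding exact rank-one completability is
complete for the existential theory of the reals, whereas it takes polynomial
time when the middle factor is real.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Low-rank tensor completion fills in a multiway array by fitting a model with
few parameters to the entries that have been observed. The
CANDECOMP/PARAFAC (CP) model is a standard choice. Its quaternion versions are
attractive for color data, since one quaternion holds all channels of a pixel.
Flamant et al.~\cite{flamant} developed the model
\begin{equation}
 \dot x_{ijk}=\sum_{r=1}^R \dot a_{ir}\,b_{jr}\,\dot c_{kr},
 \qquad \dot a_{ir},\dot c_{kr}\in\Hq,\quad b_{jr}\in\R,
 \label{eq:pqcp}
\end{equation}
known as partial quaternion CP (PQCP). Miao et al.~\cite{miao} let the middle
factor be quaternion-valued too. The three entries are then multiplied in a
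prescribed order (OS-QCP), or the six orders are averaged with learned weights
(OE-QCP). They fit OE-QCP to incomplete data by regularized alternating least
squares and prove convergence to a stationary point. This leaves open what
quality of fit their method, or any other efficient method, can guarantee.

The most favorable case is that of noiseless data generated by a single
component. Over $\R$ this case is easy for every observation pattern: the
logarithms of the moduli and the signs satisfy linear systems, which Gaussian
elimination solves \cite{gomez,stephan}. Over $\Hq$ one might hope that at least
a rough fit can be found if the algorithm is allowed many more components than
the data require. We show that, unless $\mathrm P=\mathrm{NP}$, no fixed number
of components lets an efficient algorithm always explain even one percent of
the energy of the observations.

Earlier hardness results for completion are weaker in at least one of three
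respects. First, some need inconsistent data. This applies to rank-one
approximation with missing entries \cite{gillis}, to H\aa stad's theorem on
parity equations \cite{hastad} when read as a statement about rank-one sign
tensors, and to the average-case evidence of Barak and Moitra \cite{barak}.
Second, those for consistent data exclude only exact or accurate fits
\cite{peeters,hardt,chawin}. Third, the results of Hardt et al.~\cite{hardt} and
of Chawin and Haviv \cite{chawin}, which allow both an error and a larger rank,
require the output matrix to be bounded or positive semidefinite. Boundedness is
a substantial restriction for CP models, whose components can be very large
and cancel. To our knowledge, hardness of obtaining any nontrivial fit to
exactly low-rank data, with any constant output rank and no norm bound, was not
previously known for real tensors either.

The difficulty comes from noncommutativity. The unit quaternions contain the
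binary icosahedral group $G$, which has no nontrivial abelian quotient, and a
rank-one observation $\dot a_i\dot b_j\dot c_k=\pm1$ can express an equation in
$G$. Solving equations over a finite nonabelian group is NP-complete
\cite{goldmann}. Optimal inapproximability for assignments with values in the
group is due to Engebretsen et al.~\cite{ehr} for nearly satisfiable systems and
to Bhangale and Khot \cite{bk} for satisfiable ones. The latter is the closest
earlier work, and we use its test, which is H\aa stad's three-query test without
noise.

A fitted model, however, need not take values in a group or in any bounded set,
so two further steps are needed. We first prove that the test is mixing against
arbitrary square-integrable functions. This uses Khot's smoothing of label cover
\cite{khot}, the representation bound behind Gowers's quasirandom groups
\cite{gowers}, and a near-orthogonality lemma (Lemma~\ref{lem:lines}) that
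takes the place of noise. We then pass from mixing to unbounded low-rank models
by partitioning the factor rows with a theorem of Matou\v sek \cite{matousek}.
The idea of combining homogeneous geometric partitions with sparse quasirandom
hypergraphs appears in the work of Fox et al.~\cite{fox} on overlap numbers;
related partitions are constructed in \cite{tidor}.

Our results are the following.
\begin{itemize}
\item For fixed $R$ and $\varepsilon$, it is NP-hard to distinguish sign data
having an exact rank-one quaternion completion from data on which every OE-QCP
model with $R$ components has relative squared error at least $1-\varepsilon$.
The zero tensor has error $1$, so the threshold is optimal. For suitable penalty
parameters, a similar gap holds for the regularized objective of \cite{miao}
with any number of components.
\item The same fitting gap holds for real CP completion, with an exact
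completion of rank at most eight.
\item Deciding exact rank-one completability is complete for the existential
theory of the reals in the OS-QCP model, and takes polynomial time in the PQCP
model.
\end{itemize}
The hardness statements concern worst-case observation patterns. They make no
claim about uniformly random sampling.

Section~\ref{sec:prelim} collects notation and the two published results used
in the main proof. Section~\ref{sec:main} states the main theorem and constructs
the hard instances. Section~\ref{sec:mixing} proves the mixing estimate, and
Section~\ref{sec:unbounded} completes the proof. Section~\ref{sec:exact} treats
exact completion, and Section~\ref{sec:conclusion} lists open questions.

\section{Notation and Preliminaries}
\label{sec:prelim}

Table~\ref{tab:notation} lists the recurring symbols, which follow \cite{miao}
where possible.

\begin{table}[h]
\centering
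\caption{Recurring symbols.}
\label{tab:notation}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$\dot q$, $\dot{\mathbf A}$, $\dot{\mathcal X}$
 & quaternion scalar, matrix and tensor\\
$\Pi_\pi(\dot a,\dot b,\dot c)$
 & product of $\dot a,\dot b,\dot c$ in the order $\pi\in S_3$\\
$\boldsymbol\omega=(\omega_\pi)$ & nonnegative order weights with sum one\\
$\Omega$, $\E_\Omega$ & observed index set and the average over it\\
$G$ & binary icosahedral group\\
$L^2(G^M)$ & complex functions on $G^M$, with $\|B\|^2=\E|B|^2$\\
$\sgn$ & sign function, with values in $\{-1,0,1\}$\\
\bottomrule
\end{tabular}
\end{table}

An OE-QCP tensor $\dot{\mathcal X}\in\Hq^{I_1\times I_2\times I_3}$ with $R$
components has entries
\begin{equation}
 \dot x_{ijk}=\sum_{r=1}^R\sum_{\pi\in S_3}\omega_\pi\,
 \Pi_\pi(\dot a_{ir},\dot b_{jr},\dot c_{kr}).
 \label{eq:oe}
\end{equation}
The order-$\pi$ OS-QCP model is the case $\omega_\pi=1$. The CP rank of a real
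tensor always means its rank over $\R$.

\begin{lemma}[Real parts]
\label{lem:real}
The real part of $\sum_\pi\omega_\pi\Pi_\pi(\dot a,\dot b,\dot c)$ is a
combination of $16$ monomials $a_lb_mc_n$ in the real coordinates, with
coefficients in $[-1,1]$. Hence the real part of \eqref{eq:oe} has CP rank at
most $16R$. The real part of an order-$123$ rank-one tensor has CP rank at
most $8$.
\end{lemma}

\begin{proof}
Index $1,\qi,\qj,\qk$ by $\mathbb F_2^2$, with $1$ indexed by zero. Up to sign,
multiplying units adds their indices. Thus
$\re\Pi_\pi(\dot a,\dot b,\dot c)=\sum_{l+m+n=0}\pm a_lb_mc_n$, which gives the
first two claims. The last one is classical \cite{howell}. For $\pi=123$ exactly
four signs are positive: those of $(1,1,1)$ and of the odd permutations of
$(\qi,\qj,\qk)$. The sum with all signs negative has rank at most four, by the
Fourier transform on $\mathbb F_2^2$. Four monomials correct it.
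\end{proof}

The group $G$ consists of the $120$ unit quaternions that induce the rotations
of an icosahedron. It is isomorphic to $\mathrm{SL}_2(\mathbb F_5)$. We use only
that $G$ is finite, contains $-1$, and is generated by its commutators. The last
property implies that every nontrivial irreducible complex representation of $G$
has dimension at least two.

A \emph{label cover instance} with label sets $L$ and $D$ is a simple biregular
bipartite graph with parts $V_L$ and $V_D$, together with a map
$\varphi_{pq}:D\to L$ for each edge $(p,q)\in V_L\times V_D$. A labeling $\sigma$
assigns labels in $L$ to $V_L$ and labels in $D$ to $V_D$. It satisfies $(p,q)$
if $\varphi_{pq}(\sigma(q))=\sigma(p)$. The \emph{value} is the largest fraction
of edges satisfied by one labeling.

\begin{fact}[Label cover \cite{almss,raz,feige}]
\label{fact:lc}
For every $\delta>0$ there are finite sets $L,D$ for which it is NP-hard to
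distinguish instances of value $1$ from instances of value at most $\delta$.
\end{fact}

In the next statement, a \emph{cell} in $\R^d$ is a relatively open, possibly
unbounded simplex, that is, a subset of an affine subspace defined by at most
$d+1$ strict linear inequalities. A hyperplane \emph{crosses} a cell if it meets
the cell without containing it.

\begin{fact}[Simplicial partitions \cite{matousek}]
\label{fact:partition}
For $d\ge2$ there is a constant $c_d$ with the following property. Given $N$
distinct points in $\R^d$ and an integer $2\le k<N$, one can partition the points
into classes of size between $k$ and $2k$, and enclose each class in a cell, so
that every hyperplane crosses at most $c_d(N/k)^{1-1/d}$ of the cells.
\end{fact}

\section{Hardness of Quaternion CP Completion}
\label{sec:main}

\subsection{Completion Objectives and Main Theorem}

The input consists of dimensions $I_1,I_2,I_3$, an index set $\Omega$, and
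observations $y_{ijk}\in\{-1,1\}$ for $(i,j,k)\in\Omega$. The relative squared
error of a tensor is
\[
 \err(\dot{\mathcal X})=\E_\Omega\,|\dot x_{ijk}-y_{ijk}|^2,
\]
so that $\err(0)=1$. For the tensor \eqref{eq:oe} we also consider
\begin{equation}
 \Phi_\varepsilon=\err(\dot{\mathcal X})+\varepsilon\left(
 \frac{\|\dot{\mathbf A}\|_F^2}{I_1}+\frac{\|\dot{\mathbf B}\|_F^2}{I_2}
 +\frac{\|\dot{\mathbf C}\|_F^2}{I_3}+\|\boldsymbol\omega\|_2^2\right).
 \label{eq:reg}
\end{equation}
Up to the factor $|\Omega|/2$, this is the completion objective of \cite{miao}
with $\lambda_AI_1=\lambda_BI_2=\lambda_CI_3=\lambda_\omega=\varepsilon|\Omega|$.

\begin{theorem}[Optimal inapproximability at rank one]
\label{thm:main}
Fix an integer $R\ge1$ and $\varepsilon\in(0,1)$. It is NP-hard to distinguish
the following two cases.
\begin{description}
\item[Yes.] For each $\pi\in S_3$, some order-$\pi$ rank-one tensor with all
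factor entries in $G$ agrees with every observation. In particular, one
component achieves $\err=0$ and $\Phi_\varepsilon=4\varepsilon$.
\item[No.] Both of the following hold.
\begin{enumerate}
\item[(a)] Every tensor whose real part has CP rank at most $16R$ has
$\err\ge1-\varepsilon$. This includes all OE-QCP tensors with at most $R$
components.
\item[(b)] Every choice of factors and order weights, with any number of
components, has $\Phi_\varepsilon\ge1-\varepsilon$.
\end{enumerate}
\end{description}
\end{theorem}

The error of a model with rational parameters can be evaluated in polynomial
time. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns
an $R$-component model with $\err<1-\varepsilon$ on all inputs that have a
rank-one completion. Taking real parts and using Lemma~\ref{lem:real} gives a
statement with no quaternions in it.

\begin{corollary}[Real CP completion]
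\label{cor:real}
Fix $R\ge8$ and $\varepsilon\in(0,1)$. It is NP-hard to distinguish sign data
having an exact real completion of CP rank at most $8$, with entries in
$[-1,1]$, from sign data on which every real tensor of CP rank at most $R$ has
$\err\ge1-\varepsilon$.
\end{corollary}

\begin{remark}[Other tensor formats]
Consider a Tucker, tensor train or tensor ring model with bounded ranks, over
$\R$, $\mathbb C$ or $\Hq$. The real part of an entry is a trilinear form in
three real vectors of bounded dimension, one for each index. The real part of
the model therefore has bounded CP rank, and part~(a) covers it.
\end{remark}

\subsection{Construction of the Observed Tensor}
\label{sec:construction}

Take a label cover instance and an integer $T\ge2$. We first smooth the instance
in the manner of \cite{khot}. A \emph{large vertex} is a tuple
$v=(q_1,\dots,q_T)\in V_D^T$, with label set $M=D^T$. Replacing one coordinate
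$q_t$ by a neighbor $p\in V_L$ gives a \emph{small vertex} $u$, with label set
$L_u=D^{t-1}\times L\times D^{T-t}$. We call $e=(u,v)$ an edge of
\emph{direction} $t$. Its map $\varphi_e:M\to L_u$ applies $\varphi_{pq_t}$ in
coordinate $t$ and leaves the other coordinates unchanged.

For a uniformly random edge, $u$ and $v$ are each uniform, and the direction is
uniform and independent of $v$. If the original value is $1$, coordinatewise
labeling satisfies all new edges. Conversely, the new value is at most the
original one. Indeed, conditionally on $t$ and on the coordinates other than
$t$, the pair $(p,q_t)$ is a uniform original edge, and the $t$th coordinates of
the labels form an original labeling.

The indices of mode 1 are the pairs $(u,f)$ with $f\in G^{L_u}$. The indices of
modes 2 and 3 are the pairs $(v,g)$ and $(v,h)$ with $g,h\in G^M$. In each mode,
the indices sharing a vertex form a \emph{block}. Products in $G^M$ are
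coordinatewise. For every edge $e=(u,v)$, sign $s$, and $f,g$ as above, put
\begin{equation}
 h=s\,g^{-1}(f\circ\varphi_e)^{-1}
 \label{eq:test}
\end{equation}
and observe the value $s$ at the position $\bigl((u,f),(v,g),(v,h)\bigr)$.

The position determines $e,f,g$ and $s$. So the data are well defined, and a
uniform element of $\Omega$ corresponds to uniform choices of $e,s,f,g$. Each of
its three indices is uniform in its mode. For fixed $L,D,T$, the construction
takes polynomial time.

\begin{lemma}[Exact completion]
\label{lem:yes}
If the label cover instance has value $1$, the Yes case holds.
\end{lemma}

\begin{proof}
Let $\sigma$ satisfy all edges of the smoothed instance. Put
$\dot a_{(u,f)}=f(\sigma(u))$, $\dot b_{(v,g)}=g(\sigma(v))$ and
$\dot c_{(v,h)}=h(\sigma(v))$. Evaluating \eqref{eq:test} at $\sigma(v)$ gives
$\dot a\dot b\dot c=s$ at each observed position. Since $s$ is central, also
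$\dot b\dot c\dot a=\dot c\dot a\dot b=s$. Taking quaternion conjugates of all
factor entries gives the three reversed orders.
\end{proof}

\section{Mixing of the Observation Pattern}
\label{sec:mixing}

This section shows that, when the label cover value is small, product functions
cannot distinguish the positions with a given sign from independent positions in
the same three blocks. For an edge $e=(u,v)$, a sign $s$, and real functions $A$
on $G^{L_u}$ and $B,C$ on $G^M$, let
\[
 \Delta_e^s(A,B,C)=\bigl|\E_{f,g}\,A(f)B(g)C(h)-\E A\;\E B\;\E C\bigr|,
\]
where $h$ is given by \eqref{eq:test}.

\begin{definition}[Mixing]
\label{def:mixing}
The constructed data are \emph{$\eta$-mixing} if
\[
 \E_e\sum_r\Delta_e^s(A_{u,r},B_{v,r},C_{v,r})\le\eta
\]
for both signs $s$ and all finite families of real functions such that
$\sum_r\|A_{u,r}\|^2$, $\sum_r\|B_{v,r}\|^2$ and $\sum_r\|C_{v,r}\|^2$ are at
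most $1$ for every $u$ and $v$.
\end{definition}

\subsection{Functions That Are Invariant along Most Lines}

Splitting each factor $L^2(G)$ into constants and mean-zero functions gives an
orthogonal decomposition
\[
 L^2(G^M)=\bigoplus_{U\subseteq M}W_U .
\]
Here $W_U$ consists of the functions that depend only on the coordinates in $U$
and have mean zero in each of them. We write $B^U$ for the component of $B$ in
$W_U$, and likewise $A^S$ for $S\subseteq L_u$.

The unitary action $(\rho(k)B)(g)=B(k^{-1}g)$ of $G^M$ preserves every $W_U$. For
$J\subseteq M$, consider the subgroup of those $k$ that are constant on $J$ and
equal to $1$ outside $J$. Let $E_J$ be the average of $\rho(k)$ over this
subgroup. It is the orthogonal projection onto the vectors fixed by the
subgroup, and it preserves every $W_U$. The projections of disjoint sets
commute.

A \emph{$t$-line} in $M=D^T$ is obtained by fixing all coordinates other than
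$t$. Fix an integer $K\ge1$. Let $P_t$ be the orthogonal projection onto the sum
of those joint eigenspaces of $\{E_J: J\text{ a $t$-line}\}$ on which at most $K$
of these operators vanish.

\begin{lemma}[Near-orthogonality of directions]
\label{lem:lines}
For all $D$, $K$ and $\kappa>0$ there is an integer $K'$, independent of $T$,
such that
\[
 \frac1T\sum_{t=1}^T\|P_tB\|^2\le\Bigl(\frac1T+\kappa\Bigr)\|B\|^2
 \qquad\text{whenever }B\in W_U\text{ and }|U|>K'.
\]
\end{lemma}

\begin{proof}
Fix $t\ne t'$. Fixing all other coordinates partitions $M$ into planes
$F\cong D\times D$, and $L^2(G^M)=\bigotimes_FL^2(G^F)$. On $L^2(G^F)$, let $p_F$
be the product of the $E_J$ over the $t$-lines in $F$, and let $p'_F$ be the
product over the $t'$-lines.

Take an element of $G^F$ equal to $\dot a$ on one $t$-line and an element equal
to $\dot b$ on one $t'$-line, both equal to $1$ elsewhere. Their commutator is
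$\dot a\dot b\dot a^{-1}\dot b^{-1}$ at the intersection point and $1$ elsewhere.
Since commutators generate $G$, the line subgroups generate $G^F$. A function
fixed by both $p_F$ and $p'_F$ is therefore constant. The space is
finite-dimensional, so the norm $\theta$ of $p_Fp'_F$ on mean-zero functions is
less than $1$. It depends only on $|D|$.

Put $\lambda=(1-\theta)/6$ and
\[
 N=\bigotimes_F\bigl(p_F+\lambda(1-p_F)\bigr),\qquad
 N'=\bigotimes_F\bigl(p'_F+\lambda(1-p'_F)\bigr).
\]
On each joint eigenspace in the range of $P_t$, the operator $N$ is a scalar of
size at least $\lambda^K$. Thus $\|P_tN^{-1}\|\le\lambda^{-K}$, and similarly
$\|(N')^{-1}P_{t'}\|\le\lambda^{-K}$.

Now restrict to $W_U=\bigotimes_FW_{U\cap F}$, which all these operators
preserve. If $F$ misses $U$, the factor of $NN'$ belonging to $F$ is the
identity. If $F$ meets $U$, that factor acts on mean-zero functions and has norm
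at most $\theta+3\lambda=(1+\theta)/2$. At least $|U|/|D|^2$ planes meet $U$.
Writing $P_tP_{t'}=(P_tN^{-1})\,NN'\,((N')^{-1}P_{t'})$ gives
\[
 \bigl\|P_tP_{t'}|_{W_U}\bigr\|
 \le\lambda^{-2K}\Bigl(\frac{1+\theta}2\Bigr)^{|U|/|D|^2}.
\]
Choose $K'$ so that the right side is at most $\kappa$ for $|U|>K'$.

Finally, let $\Gamma:W_U\to W_U^{\oplus T}$ send $B$ to $(P_tB)_t$. The blocks of
$\Gamma\Gamma^*$ are the operators $P_tP_{t'}$, so
$\|\Gamma\|^2\le1+(T-1)\kappa$. This proves the lemma.
\end{proof}

\subsection{The Mixing Estimate}

\begin{proposition}[Small value implies mixing]
\label{prop:mixing}
For every $\eta\in(0,1)$ and every $D$ there is $T$ such that, for each label
cover instance of value at most $\eta^2/4$, the constructed data are
$\eta$-mixing.
\end{proposition}

\begin{proof}
Put $\kappa=\eta^2/4$. Choose $K$ with $2^{-K}\le\kappa$, then $K'$ from
Lemma~\ref{lem:lines}, and then $T$ with $(1+(K')^2)/T\le\kappa$.

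\emph{Step 1: a single edge.}
Fix $e=(u,v)$, $s$, and functions $A,B,C$. Let $\widetilde C(g)=C(sg^{-1})$,
which has the same mean and norm as $C$. The map
$\tau(f)=\rho(f\circ\varphi_e)$ is a unitary representation of $G^{L_u}$. With
$\tau(A)=\E_fA(f)\tau(f)$, a change of variable gives
\[
 \E_{f,g}\,A(f)B(g)C(h)=\langle\tau(A)B,\widetilde C\rangle .
\]
For $S\subseteq L_u$ define
\[
 Q_S=\prod_{\ell\in S}\bigl(1-E_{\varphi_e^{-1}(\ell)}\bigr)
     \prod_{\ell\notin S}E_{\varphi_e^{-1}(\ell)} .
\]
Every irreducible representation of $G^{L_u}$ is a tensor product
$\chi=\bigotimes_\ell\chi_\ell$. The operator $Q_S$ projects onto the sum of
those constituents of $\tau$ for which $\chi_\ell$ is nontrivial exactly when
$\ell\in S$. Such a constituent has dimension at least $2^{|S|}$, and its matrix
coefficients lie in $W_S\subseteq L^2(G^{L_u})$. Schur orthogonality gives
$\dim\chi\,\|\E_fA(f)\chi(f)\|_F^2\le\|A^S\|^2$, and hence
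\[
 \|\tau(A)Q_S\|\le2^{-|S|/2}\|A^S\|.
\]
The spaces $Q_SW_U$ are mutually orthogonal and invariant under $\tau(A)$. The
term $U=\emptyset$ contributes $\E A\,\E B\,\E C$. By the Cauchy--Schwarz
inequality,
\[
 \Delta_e^s(A,B,C)\le\|C\|\Bigl(\sum_{U\ne\emptyset}\sum_S
 2^{-|S|}\|A^S\|^2\|Q_SB^U\|^2\Bigr)^{1/2}.
\]

For families as in Definition~\ref{def:mixing}, put
$\alpha_u(S)=\sum_r\|A_{u,r}^S\|^2$ and $\beta_v(U)=\sum_r\|B_{v,r}^U\|^2$. Both
have total mass at most $1$. Applying Cauchy--Schwarz in $r$ yields
\begin{equation}
 \Bigl(\sum_r\Delta_e^s(A_{u,r},B_{v,r},C_{v,r})\Bigr)^2
 \le\sum_{U\ne\emptyset}\sum_S2^{-|S|}\alpha_u(S)\sum_r\|Q_SB_{v,r}^U\|^2 .
 \label{eq:edge}
\end{equation}

\emph{Step 2: averaging over edges.}
Let $t$ be the direction of $e$. Every term on the right of \eqref{eq:edge}
belongs to at least one of four classes.

(i) Terms with $|S|>K$ contribute at most $2^{-K}$.

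(ii) Consider terms with $|S|\le K$ and $|U|>K'$. Each $t$-line is a union of
fibers of $\varphi_e$. A vector in the range of $Q_S$ is therefore fixed by $E_J$
for all but at most $K$ of the $t$-lines $J$, so it lies in the range of $P_t$.
It follows that $\sum_{|S|\le K}\|Q_SB\|^2\le\|P_tB\|^2$ for all $B$. Since $t$
is uniform and independent of $v$, Lemma~\ref{lem:lines} bounds the average
contribution by $1/T+\kappa$.

(iii) Consider terms with $|U|\le K'$ for which $\varphi_e$ is not injective on
$U$. Then two elements of $U$ differ only in coordinate $t$. For given $U$ this
happens for at most $(K')^2$ directions. The average contribution is at most
$(K')^2/T$.

(iv) Suppose that $\varphi_e$ is injective on $U$. On $W_U$, the operator
$E_{\varphi_e^{-1}(\ell)}$ is zero for $\ell\in\varphi_e(U)$ and is the identity
otherwise. Only $S=\varphi_e(U)$ contributes, and its term equals
\[
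 2^{-|U|}\alpha_u(\varphi_e(U))\,\beta_v(U).
\]
Label all vertices independently as follows. Vertex $u$ picks a nonempty set $S$
with probability $\alpha_u(S)$ and then a uniform element of $S$. Vertex $v$ does
the same with $\beta_v$. With the remaining probability, a vertex takes an
arbitrary label. If $v$ picks $U$ and $u$ picks $\varphi_e(U)$, the edge is
satisfied with probability $1/|U|\ge2^{-|U|}$. So the average contribution of
this class is at most the value of the smoothed instance, which is at most
$\kappa$.

The average of \eqref{eq:edge} is thus at most
$2^{-K}+(1+(K')^2)/T+2\kappa\le\eta^2$. Jensen's inequality finishes the proof.
\end{proof}

\section{Low-Rank Models without Norm Bounds}
\label{sec:unbounded}

Mixing directly controls only models with bounded factors. To remove that
restriction, we show that the signs of a low-rank tensor are constant on most
boxes of a partition with boundedly many classes. Each block must be partitioned
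once, without reference to the edge in which it is used.

\subsection{Sign Patterns of Low-Rank Tensors}

\begin{lemma}[Partitioning factor rows]
\label{lem:frames}
Let $d\ge1$, $\zeta>0$ and $\nu=4^{d+2}$. There is $n_0=n_0(d,\zeta)$ with the
following property. Every finite family of points in $\R^d$, repetitions
allowed, can be partitioned into at most $n_0$ classes, each with a \emph{frame}
of at most $\nu$ points of $\R^d$, so that:
\begin{enumerate}
\item[1)] each class lies in the convex hull of its frame;
\item[2)] for every linear functional, the classes on whose frames its sign is
not constant contain at most a fraction $\zeta$ of the family.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $n_0\ge3$ with $2c_{d+1}(2/n_0)^{1/(d+1)}\le\zeta$. Let $N$ be the size of
the family. If $N\le n_0$, use singletons, each being its own frame. Otherwise
append a coordinate that makes the points distinct, and apply
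Fact~\ref{fact:partition} in $\R^{d+1}$ with $k=\lceil N/n_0\rceil$. There are at
most $n_0$ classes. The classes whose cells are crossed by a given hyperplane
contain at most a fraction $2c_{d+1}(k/N)^{1/(d+1)}\le\zeta$ of the points.

For each cell, tighten its strict inequalities slightly to closed ones and
intersect with a large simplex. This gives a polytope inside the cell that still
contains the class. Within an affine subspace it is defined by at most $2d+4$
inequalities, so it has at most $\nu$ vertices. Project these vertices to $\R^d$
to obtain the frame. A nonzero linear functional on $\R^d$, extended by ignoring
the last coordinate, has constant sign on every cell that its kernel does not
cross. The zero functional has constant sign everywhere.
\end{proof}

\begin{proposition}[Low-rank signs do not predict the data]
\label{prop:signs}
For every integer $m\ge1$ and every $\varepsilon>0$ there is $\eta>0$, independent
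of $L$, $D$ and $T$, such that $\eta$-mixing data satisfy
\[
 \bigl|\E_\Omega\;y_{ijk}\,\psi(\sgn z^1_{ijk},\dots,\sgn z^m_{ijk})\bigr|
 \le\varepsilon
\]
for all real tensors $\mathcal Z^1,\dots,\mathcal Z^m$ of CP rank at most $m$ and
all $\psi:\{-1,0,1\}^m\to[-1,1]$.
\end{proposition}

\begin{proof}
Concatenating the factor rows attaches a point of $\R^d$, with $d=m^2$, to every
index. The entries of each $\mathcal Z^l$ are the values of one trilinear form at
these points. Put $\zeta=\varepsilon/(6m\nu^2)$ and $\eta=\varepsilon/(2n_0^3)$,
with $\nu$ and $n_0$ from Lemma~\ref{lem:frames}. Apply that lemma to every block
of every mode, and number the classes $1,\dots,n_0$, allowing empty ones.

For an edge $e=(u,v)$, a \emph{box} is a product of three classes, one from each
of the three blocks of $e$. Call it \emph{pure} if each of the $m$ forms has
constant sign on the product of the three frames. By trilinearity, these signs
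are then constant on the box. So is the function
$\Psi_{ijk}=\psi(\sgn z^1_{ijk},\dots,\sgn z^m_{ijk})$.

Let $\mu_e^0$ be the uniform distribution on the product of the three blocks. If
a box is not pure, some form has different signs at two triples of frame points
that differ in just one mode. Fix the form, that mode, and the classes in the
other two modes. There are at most $\nu^2$ choices for the two common frame
points, and each defines a linear functional in the remaining mode.
Lemma~\ref{lem:frames} and a union bound show that the boxes that are not pure
have total $\mu_e^0$-measure at most $3m\nu^2\zeta=\varepsilon/2$.

Let $\mu_e^s$ be the uniform distribution on the observed positions with edge $e$
and sign $s$, and put
\[
 d_e^s=\sum_{\text{boxes }\mathcal B}
 |\mu_e^s(\mathcal B)-\mu_e^0(\mathcal B)|.
\]
Apply Definition~\ref{def:mixing} to the class indicators, once for each triple
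of class numbers. This gives $\E_ed_e^s\le n_0^3\eta=\varepsilon/2$.

Let $w_e$ be the integral of $\Psi$ with respect to $\mu_e^0$ over the pure
boxes. Since $|\Psi|\le1$ and $\Psi$ is constant on each pure box,
\[
 |\E_{\mu_e^s}\Psi-w_e|\le d_e^s+\varepsilon/2 .
\]
The number $w_e$ does not depend on $s$. Therefore
\[
 |\E_\Omega\,y\Psi|
 =\tfrac12\bigl|\E_e(\E_{\mu_e^{+}}\Psi-\E_{\mu_e^{-}}\Psi)\bigr|
 \le\varepsilon. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $H=2/\varepsilon^2$. Choose $\eta$ small enough for
Proposition~\ref{prop:signs} with $m=16R+1$ and error $\varepsilon/2$, and such
that $16H^{3/2}\eta\le\varepsilon/4$. Take $L,D$ from Fact~\ref{fact:lc} with
$\delta=\eta^2/4$, and then $T$ from Proposition~\ref{prop:mixing}. These choices
depend only on $R$ and $\varepsilon$, so Section~\ref{sec:construction} gives a
polynomial-time reduction. Instances of value $1$ yield the Yes case by
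Lemma~\ref{lem:yes}. Instances of value at most $\delta$ yield $\eta$-mixing
data, for which we verify (a) and (b).

\emph{Part (a).} Let $\mathcal Z=\re\dot{\mathcal X}$ have CP rank at most $16R$.
Clipping a real number to $[-1,1]$ is given by
\[
 \operatorname{clip}(z)=\frac12\int_{-1}^1\sgn(z-t)\,dt .
\]
Subtracting $t$ from all entries raises the CP rank by at most one. Hence
Proposition~\ref{prop:signs} gives
$|\E_\Omega\,y\operatorname{clip}(z)|\le\varepsilon/2$. For $y=\pm1$,
\[
 |\dot x-y|^2\ge(z-y)^2\ge(\operatorname{clip}(z)-y)^2
 \ge1-2y\operatorname{clip}(z).
\]
Averaging over $\Omega$ gives $\err(\dot{\mathcal X})\ge1-\varepsilon$.

\emph{Part (b).} We may assume $\Phi_\varepsilon<1$. Then the mean squared row
norms of the three factor matrices sum to less than $1/\varepsilon$. Replace
every row of squared norm greater than $H$ by zero, and let $\mathcal Z'$ be the
real part of the resulting model. Each index of a random observed position is
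uniform. By Markov's inequality, at most a fraction
$1/(\varepsilon H)=\varepsilon/2$ of the observed positions use a replaced row.
At those positions $z'=0$, and at all others $|\dot x-y|^2\ge1-2yz'$. Thus
\[
 \err(\dot{\mathcal X})\ge1-\varepsilon/2-2\,\E_\Omega\,yz'.
\]
By Lemma~\ref{lem:real}, $z'$ is a combination of $16$ sums
$\sum_rA_{u,r}(f)B_{v,r}(g)C_{v,r}(h)$ with coefficients in $[-1,1]$, where the
functions are real coordinates of the new factors. After division by $\sqrt H$,
each family satisfies the norm condition of Definition~\ref{def:mixing}. The
products of means do not depend on $s$, so they cancel when the two signs are
subtracted. Hence $|\E_\Omega\,yz'|\le16H^{3/2}\eta\le\varepsilon/4$, and
$\Phi_\varepsilon\ge\err(\dot{\mathcal X})\ge1-\varepsilon$. \qed

\begin{remark}[Nonlinear decoders]
With a smaller $\eta$, part (a) extends to real predictors $F(a_i,b_j,c_k)$ whose
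arguments have fixed dimension, where $F$ is semialgebraic with a fixed number of
defining polynomials of fixed degree. A ReLU network with a fixed architecture
and arbitrary weights is an example. Indeed, by quantifier elimination,
$\sgn(F-t)$ is determined by the signs of boundedly many polynomials of bounded
degree. Each of them defines a tensor of bounded CP rank, so
Proposition~\ref{prop:signs} applies.
\end{remark}

\section{Exact Rank-One Completion}
\label{sec:exact}

We now let the observations be quaternions with rational coordinates and ask
whether one component fits them exactly. Recall that $\exists\R$ is the class of
problems reducible in polynomial time to the real solvability of polynomial
systems with integer coefficients. It contains NP.

\begin{theorem}[Effect of the middle factor]
\label{thm:exact}
Deciding whether one component fits all observations takes polynomial time in
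the PQCP model \eqref{eq:pqcp}. In the OS-QCP model it is $\exists\R$-complete
for every prescribed order.
\end{theorem}

\begin{proof}
\emph{PQCP.} A factor entry whose index occurs in a nonzero observation must be
nonzero. Set all other entries to zero, and reject if some zero observation is
not satisfied by this choice. It remains to fit the nonzero observations.

Regard each of them as an edge between $i$ and $k$. Along a spanning forest,
compute nonzero rational quaternions $\dot a_i^\circ,\dot c_k^\circ$ whose
product is the observed value on each forest edge. By propagation, every solution
has the form $\dot a_i=\alpha_i\dot a_i^\circ\dot q$ and
$\dot c_k=\gamma_k\dot q^{-1}\dot c_k^\circ$, with $\alpha_i,\gamma_k$ real and
$\dot q$ constant on each tree. So each observation must equal
$t_{ijk}\dot a_i^\circ\dot c_k^\circ$ for a rational number $t_{ijk}$, and the
problem becomes the real system $\alpha_ib_j\gamma_k=t_{ijk}$.

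The signs give a linear system over $\mathbb F_2$. For the moduli, express all
$|t_{ijk}|$ as products of integer powers of pairwise coprime integers greater
than one, which takes polynomial time \cite{bach}. The logarithms of these
integers are linearly independent over $\mathbb Q$. The logarithmic system is
therefore solvable exactly when, for each of these integers, the rational linear
system for its exponents is solvable.

\emph{OS-QCP.} Membership in $\exists\R$ is immediate. By permuting modes, it
suffices to prove hardness for the order $123$.

First, completion can express any system of group equations over
$\Hq\setminus\{0\}$ with rational constants. With additional unknowns, such a
system consists of equations $\xi\upsilon\zeta=1$ and $\xi=\dot q$, where each
constant has its own unknown. Give each mode an index $0$ and indices
$\xi,\xi^-$ for every unknown. Observe $1$ at $(0,0,0)$. The scaling
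$(\dot a\dot u,\dot u^{-1}\dot b\dot v,\dot v^{-1}\dot c)$ lets us assume
$\dot a_0=\dot b_0=\dot c_0=1$. Observing $1$ at the six permutations of
$(\xi,\xi^-,0)$ says exactly that $\dot a_\xi=\dot b_\xi=\dot c_\xi\ne0$ and that
the entries indexed by $\xi^-$ are the inverse of this value. The equations are
then observations at $(\xi,\upsilon,\zeta)$ and $(\xi,0,0)$.

Second, group equations can express real arithmetic, in the spirit of the
universality theorem of Kapovich and Millson \cite{km}. An unknown is real if and
only if it commutes with $\qi$ and $\qj$. It is pure if and only if it equals
$r\,\dot g\qi\dot g^{-1}$ for some real $r$ and some $\dot g$. An unknown
commuting with $\qi$ has the form $\xi=\xi_0+\xi_1\qi$, and we call
$\xi_1/\xi_0$ its \emph{slope}. Conjugating once or twice by $1+\qi+\qj+\qk$
gives $\xi'=\xi_0+\xi_1\qj$ and $\xi''=\xi_0+\xi_1\qk$. For unknowns commuting
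with $\qi$ we obtain three constraints.
\begin{enumerate}
\item[1)] The products of two elements of the conjugacy class of $2+\qi$ are
exactly the quaternions of modulus $5$ with real part in $[3,5]$. So $\xi$ is a
real multiple of such a product exactly when its slope lies in $[-4/3,4/3]$.
\item[2)] For rational $\alpha,\beta$, the real part of
$\xi\upsilon'(\beta-\alpha\qi+\qj)$ is
$(\alpha\xi_1+\beta\xi_0)\upsilon_0-\xi_0\upsilon_1$. If $\xi$ has finite slope
$x$, this product is pure exactly when $\upsilon$ has slope $\alpha x+\beta$.
\item[3)] The real part of $\xi\upsilon'\zeta''$ is
$\xi_0\upsilon_0\zeta_0-\xi_1\upsilon_1\zeta_1$. For finite slopes $x,y,z$, this
product is pure exactly when $xyz=1$.
\end{enumerate}
Constraints 1) and 2) confine a slope to any closed interval with rational
endpoints.

It is $\exists\R$-hard to decide whether a system of equations of the forms
$x=1$, $xy=1$ and $x+y=z$ has a solution with all variables in $[1/2,2]$
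\cite{aam}. The first two forms are available by 2) and 3). The third is
equivalent to
\[
 xx^*=1,\qquad zz^*=1,\qquad wyx^*=1,\qquad w^*=w+1,\qquad w^*yz^*=1,
\]
with auxiliary variables in $[1/4,5]$. This completes the reduction.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Making the middle factor quaternion-valued changes rank-one completion from a
polynomial-time problem into an $\exists\R$-complete one. On worst-case patterns,
neither a large fitting error nor any fixed number of extra components restores
tractability. Unless $\mathrm P=\mathrm{NP}$, no efficient method of bounded rank
can guarantee to remove a fixed fraction of the error of the zero tensor, even on
noiseless rank-one data. Taking real parts gives the same conclusion for real CP
completion at rank eight. A guarantee for OE-QCP completion must therefore use
more than exact low rank and flat factors, for example randomness of the
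observation pattern.

Three questions remain open here: whether Theorem~\ref{thm:main}(a) holds when
$R$ grows polynomially with the dimensions, what the smallest possible real rank
in Corollary~\ref{cor:real} is, and how many uniformly random observations
polynomial-time rank-one OS-QCP completion requires.

\end{document}
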